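# THE MATRIX-VECTOR PRODUCT THAT BEST SHRINKS THE ERROR ELLIPSOID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Ax=b$, where $A\in\mathbb{R}^{n\times n}$ is symmetric with eigenvalues in a known interval $[\mu,L]$, $\mu>0$. Any collection of products with $A$ confines the solution to an ellipsoid, whose radius is the best 2-norm error bound those products can support. Hallman described such an ellipsoid for the products made by the conjugate gradient method. We ask which product should be computed next when the earlier products are arbitrary. We show that in exact arithmetic, multiplying by the point that divides a certain diameter in the ratio $1:\sqrt{\kappa}$, where $\kappa=L/\mu$, always reduces the radius to at most $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ times its value. If at least $k+1$ dimensions remain untouched, no deterministic algorithm can guarantee a factor below $\rho^k$ with $k$ further products, and the best next product is unique up to trivial changes. Our lower bounds spend one dimension per product, where the classical ones spend two. In the same spirit we show that the minimax relative error of deterministic algorithms equals the Chebyshev bound for every $k\le n-2$. For least-squares problems with more rows than columns and singular values in a known positive interval, we determine it for every number of products.

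**Key words.** conjugate gradient method, LSQR, error bounds, matrix-vector complexity, optimal recovery, symmetric rank-one update, rational Krylov subspace

**AMS subject classifications.** 65F10, 65F20, 65Y20, 68Q17

## 1. Introduction.

We study the problem

$$Ax=b,\qquad A=A^T\in\mathbb{R}^{n\times n},\qquad \mu I\preceq A\preceq LI, \tag{SPD}$$

where $b\neq0$ and $0<\mu<L$ are known and $A$ is available only through products $v\mapsto Av$. We write $x_*=A^{-1}b$ and

$$\kappa:=\frac L\mu,\qquad \tau:=\frac1{\sqrt\kappa},\qquad \rho:=\frac{1-\tau}{1+\tau}.$$

Hallman [10] showed that a lower bound on the spectrum, together with several steps of the conjugate gradient (CG) method, confines $x_*$ to an ellipsoid. He also showed that every interior point of the ellipsoid solves some problem that CG cannot distinguish from the given one, and he proved corresponding results for LSQR. These results settle what can be deduced from the products that the two methods compute.

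We take the ellipsoid as the quantity to be optimized and let the products vary. Suppose that some products are already known. They might come from a starting guess, from another right-hand side, or from an eigenvalue computation, and they need not span a Krylov subspace. *Which product should be computed next, and how much is it certain to shrink the ellipsoid?*

The closest earlier work treats the case in which nothing is known at the start. Following Traub and Woźniakowski [19], Chou [3] proved that Krylov information is within a factor of about two of optimal for deterministic algorithms. Nemirovsky [13, 14] proved exact optimality for standard classes of matrices; see also [15, sect. 7.2]. These arguments set aside one dimension for each vector submitted and another for each vector returned, so they give the exact minimax error only for up to about $n/2$ products. Lower bounds for randomized algorithms appear in [1, 5, 18]. They cover more algorithms than ours do, but determine the number of products only up to constant or logarithmic factors.

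Two ideas from convex optimization are also related. Geometric descent [2] encloses the minimizer of a smooth strongly convex function in a ball whose squared radius shrinks by the factor $1-\tau$ per step. Grimmer, Shu, and Wang [9] proposed that a method should be optimal from every intermediate state, a property they call subgame perfection, and constructed such a method for smooth convex functions. Our main theorem establishes a property of this kind for linear systems.

### 1.1. Summary of main results.

The inverses of the matrices that agree with the known products form an interval $H_-\preceq H\preceq H_+$. The possible solutions form an ellipsoid $\mathcal E$, and $x^\pm:=H_\pm b$ are the ends of one of its diameters. We show (Theorem 3.1) that multiplying $A$ by

$$v_\star:=\frac{x^-+\tau x^+}{1+\tau} \tag{1.1}$$

always reduces the radius of $\mathcal E$ to at most $\rho$ times its value.

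Suppose that $b$ and the vectors submitted or returned so far span a space of codimension at least $k+1$. Then the smallest error that a deterministic algorithm can guarantee after $k$ more products is exactly

$$\rho^k\operatorname{rad}(\mathcal E).$$

If $k\geq1$ and the radius is positive, an algorithm that attains this value must begin with $v_\star$, up to scaling and the addition of a vector whose product is already determined.

When the known products come from CG, $v_\star$ is equivalent to the next Lanczos vector (Corollary 5.1). In general it is not equivalent to the residual. In the example of section 7, multiplying by the residual guarantees a relative reduction of only $O(1/\kappa)$, against about $2/\sqrt\kappa$ for $v_\star$.

We then remove the restriction to about $n/2$ products from the classical results on relative error. For deterministic algorithms we prove the following.

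- For (SPD), the Chebyshev bound is the exact minimax relative error in the 2-norm, the $A$-norm, and the residual norm for every number of products $k\le n-2$ (Theorem 5.2).
- For $m\times n$ least-squares problems with $m>n$ and singular values in $[\sqrt\mu,\sqrt L]$, the Chebyshev bound is the exact minimax relative 2-norm error for every number of products $N<n$ (Theorem 6.1). At $N=n$ the error drops to zero.

All results assume exact arithmetic.

### 1.2. Organization.

Section 2 describes the ellipsoid for arbitrary products. Section 3 proves the main theorem, and section 4 comments on its use. Sections 5 and 6 treat CG and least-squares problems. Section 7 works through an example, and section 8 concludes.

### 1.3. Notation.

The norm $\|\cdot\|$ is the 2-norm, and $\|v\|_M=(v^TMv)^{1/2}$. We write $[X,Y]$ for the set of symmetric $Z$ with $X\preceq Z\preceq Y$, and $W\ominus V$ for the orthogonal complement of $V$ in $W$. The space $\mathcal P_j$ consists of the real polynomials of degree at most $j$, with $\mathcal P_{-1}=\{0\}$, and $\mathcal K_j(A,b)=\{p(A)b:p\in\mathcal P_{j-1}\}$. A fraction whose numerator vanishes is read as zero. In sections 2 and 3, primes mark quantities after one more product.

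An *algorithm* is always deterministic. It knows $b$, $\mu$, and $L$, and it may choose each vector, and its final output, as any function of what it has seen.

## 2. Background.

A *record* is a finite list of pairs $(v_i,Av_i)$. A matrix is *consistent* with the record if it satisfies the hypotheses of (SPD) and reproduces every pair. A vector $v$ is *known* if $Av$ is the same for all consistent matrices. The *untouched subspace* is

$$\mathcal N:=\operatorname{Span}\{b,v_1,Av_1,v_2,Av_2,\dots\}^\perp .$$

The material in this section is essentially classical. The interval structure is due to Krein [12], formula (2.3) is the symmetric rank-one update of quasi-Newton methods [4], and the passage from an interval to an ellipsoid follows [10, Lem. 3.5]. We include proofs because we need the parametrization.

### 2.1. The consistent matrices.

**Lemma 2.1.** *Let $z=y+w$. There exists $Z\in[0,I]$ with $Zz=y$ if and only if $y^Tw\ge0$. In that case the set of all such $Z$ is*

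$$\left[\frac{yy^T}{y^Tz},\ I-\frac{ww^T}{w^Tz}\right].$$

*Proof.* If $Z$ exists, then $y^Tw=z^TZ(I-Z)z\ge0$. If $y^Tw\ge0$, then $y^Tz\ge\|y\|^2$ and $w^Tz\ge\|w\|^2$, and $Z=yy^T/y^Tz$ has the required properties.

The Cauchy–Schwarz inequality for the forms $Z$ and $I-Z$ shows that every admissible $Z$ lies in the stated interval. Conversely, both endpoints map $z$ to $y$, so every matrix between them does too. ∎

**Lemma 2.2.** *For every record, the inverses of the consistent matrices form an interval $[H_-,H_+]$. Define*

$$G:=H_+-H_-,\qquad T:=G^{1/2}H_+^{-1}G^{1/2},\qquad c:=G^{1/2}b,\qquad \gamma:=\|c\|^2 .$$

*Given $v$, let $u:=G^{1/2}H_+^{-1}v$. The values that $Av$ takes on consistent matrices are exactly the vectors*

$$t=H_+^{-1}(v+G^{1/2}y), \tag{2.1}$$

*where $y,w\in\operatorname{Range}(G)$ satisfy*

$$z:=y+w=u+Ty,\qquad y^Tw\ge0. \tag{2.2}$$

*When $(v,t)$ is added to the record,*

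$$H_\pm'=H_\pm+\frac{(v-H_\pm t)(v-H_\pm t)^T}{(v-H_\pm t)^Tt}, \tag{2.3}$$

$$\gamma'=\gamma-\frac{(c^Ty)^2}{y^Tz}-\frac{(c^Tw)^2}{w^Tz}. \tag{2.4}$$

*Proof.* The empty record has $H_-=L^{-1}I$ and $H_+=\mu^{-1}I$. We proceed by induction. The members of $[H_-,H_+]$ are the matrices $H=H_+-G^{1/2}ZG^{1/2}$, where $Z$ acts on $\operatorname{Range}(G)$ and lies in $[0,I]$.

Suppose that $Ht=v$, and set $z=G^{1/2}t$, $y=Zz$, and $w=z-y$. Then (2.1) holds. Multiplying it by $G^{1/2}$ and using Lemma 2.1 gives (2.2).

Conversely, let $y$ and $w$ satisfy (2.2), and define $t$ by (2.1). Then $G^{1/2}t=z$, and $Ht=v$ is equivalent to $Zz=y$. By Lemma 2.1, the matrices $H$ with this property form a nonempty interval with endpoints

$$H_+'=H_+-G^{1/2}\frac{yy^T}{y^Tz}G^{1/2},\qquad H_-'=H_-+G^{1/2}\frac{ww^T}{w^Tz}G^{1/2}.$$

This gives (2.4). Since $G^{1/2}y=H_+t-v$ and $G^{1/2}w=v-H_-t$, it also gives (2.3). ∎

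We record three consequences. First, $H_-\succeq L^{-1}I\succeq\tau^2H_+$, so $G\preceq(1-\tau^2)H_+$ and

$$0\preceq T\preceq(1-\tau^2)I. \tag{2.5}$$

Second, $v$ is known if and only if $GH_+^{-1}v=0$, that is, $u=0$. Third, induction on (2.3) shows that

$$H_+e=\mu^{-1}e,\qquad H_-e=L^{-1}e,\qquad Te=(1-\tau^2)e\qquad\text{for all }e\in\mathcal N. \tag{2.6}$$

In particular, $\mathcal N\subseteq\operatorname{Range}(G)$. The matrices $H_\pm$, $G$, and $T$ leave both $\mathcal N$ and $\mathcal N^\perp$ invariant, and $c\perp\mathcal N$.

### 2.2. The ellipsoid.

The set of possible solutions is $\mathcal E:=\{Hb:H\in[H_-,H_+]\}$. By Lemma 2.1, the set $\{Zc:Z\in[0,I]\}$ is the ball with center $c/2$ and radius $\|c\|/2$. Hence

$$\mathcal E=\left\{\tfrac12(x^-+x^+)+\tfrac12\sqrt\gamma\,G^{1/2}f\ :\ \|f\|\le1\right\}.$$

The smallest ball containing $\mathcal E$ has the same center. Its radius is

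$$\operatorname{rad}(\mathcal E)=\tfrac12\sqrt{\gamma\,\|G\|}, \tag{2.7}$$

and this is the best error bound that any point can have given the record. Since $G\preceq(\mu^{-1}-L^{-1})I$, (2.6) implies that

$$\operatorname{rad}(\mathcal E)=\tfrac12\sqrt{(\mu^{-1}-L^{-1})\,\gamma}\qquad\text{whenever }\mathcal N\ne\{0\}. \tag{2.8}$$

For the record produced by $j$ steps of CG, $x^+$ is the point $\tilde x_{j+1}$ of [10], with $\tilde\sigma^2=\mu$. As $L\to\infty$, the point $x^-$ tends to the CG iterate and $\mathcal E$ becomes Hallman's ellipsoid. We keep $L$ finite because $\rho\to1$ in this limit.

### 2.3. The Chebyshev bound.

It is well known that

$$\epsilon_j:=\min_{R\in\mathcal P_j,\ R(0)=1}\ \max_{\lambda\in[\mu,L]}|R(\lambda)|=\frac{2\rho^j}{1+\rho^{2j}}.$$

Let $\lambda_0<\dots<\lambda_j$ be alternation points of the optimal polynomial, and let $\ell_i$ be their Lagrange polynomials. The weights $\omega_i:=\epsilon_j|\ell_i(0)|$ are positive and sum to 1. Applying the Cauchy–Schwarz inequality to $1=\sum_i\ell_i(0)R(\lambda_i)$ gives (cf. [8])

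$$\sum_{i=0}^j\omega_iR(\lambda_i)^2\ge\epsilon_j^2\qquad\text{for all }R\in\mathcal P_j\text{ with }R(0)=1. \tag{2.9}$$

## 3. Shrinking the ellipsoid.

We call $v$ *equivalent* to $v_\star$ if it is the sum of a nonzero multiple of $v_\star$ and a known vector. Products with equivalent vectors carry the same information.

**Theorem 3.1.** *Consider any record for* (SPD), *with ellipsoid $\mathcal E$ and untouched subspace $\mathcal N$.*

(a) *Whatever value $Av_\star$ takes, $\operatorname{rad}(\mathcal E')\le\rho\operatorname{rad}(\mathcal E)$.*

(b) *If $\dim\mathcal N\ge k+1$, then*

$$\min_{\text{algorithms}}\ \sup_{\text{consistent }A}\|x-A^{-1}b\|=\rho^k\operatorname{rad}(\mathcal E),$$

*where $x$ is the output of an algorithm that makes at most $k$ further products.*

(c) *If in addition $k\ge1$ and $\operatorname{rad}(\mathcal E)>0$, then every algorithm that attains the minimum begins with a vector equivalent to $v_\star$.*

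The proof rests on two lemmas about a single product. In both we use

$$\alpha:=\frac1{1+\tau},\qquad 1-\alpha=\alpha\tau,\qquad 1-\rho^2=4\alpha^2\tau .$$

Since $v_\star=(H_+-\alpha G)b$, the vector $u$ that Lemma 2.2 associates with $v_\star$ is

$$u_\star=(I-\alpha T)c. \tag{3.1}$$

The matrix $I-\alpha T$ is invertible by (2.5).

### 3.1. A guaranteed reduction.

**Lemma 3.2.** *If $v=v_\star$, then $\gamma'\le\rho^2\gamma$ for every possible value of $Av$.*

*Proof.* Let $y$, $w$, and $z$ satisfy (2.2) with $u=u_\star$, and put $d:=c-z$. Then $d=T(\alpha c-y)$. By (2.5) we have $T^2\preceq(1-\tau^2)T$, and therefore

$$\|d\|^2\le(1-\tau^2)\,d^T(\alpha c-y). \tag{3.2}$$

For every real $\beta$,

$$-\frac{(c^Ty)^2}{y^Tz}\le-2\beta\,c^Ty+\beta^2\,y^Tz,$$

and the same holds with $w$ in place of $y$. We apply these inequalities in (2.4), with $\beta=2\alpha\tau$ for $y$ and $\beta=2\alpha$ for $w$. Substituting $w=z-y$ then yields

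$$\begin{aligned}
\frac{\gamma'-\rho^2\gamma}{4\alpha^2}
&\le\tau\|c\|^2-(1+\tau)\,c^T(\tau y+w)+z^T(\tau^2y+w)\\
&=(c-z)^T(\tau c-z)+(1-\tau^2)(c-z)^Ty\\
&=\|d\|^2-(1-\tau^2)\,d^T(\alpha c-y).
\end{aligned}$$

The last line uses $\tau c-z=d-(1-\tau^2)\alpha c$, and it is nonpositive by (3.2). ∎

### 3.2. Tightness of the reduction.

To resist an algorithm we must return a vector with a component in $\mathcal N$. If the submitted vector already has such a component, we reuse its direction. This is why each product costs only one dimension.

**Lemma 3.3.** *Suppose that $\mathcal N\ne\{0\}$ and $\gamma>0$. For every $v$ there is a possible value of $Av$ for which*

$$\gamma'\ge\rho^2\gamma\qquad\text{and}\qquad\dim\mathcal N'\ge\dim\mathcal N-1 .$$

*The first inequality can be made strict unless $v$ is equivalent to $v_\star$.*

*Proof.* Write $u=u_0+\sigma e$, where $u_0\perp\mathcal N$, $\sigma\ge0$, and $e$ is a unit vector in $\mathcal N$. If $u_0=0$, then $y=0$ and $w=u$ satisfy (2.2) and give $\gamma'=\gamma$.

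Otherwise let $z_0:=(I-\alpha T)^{-1}u_0$, which lies in $\operatorname{Range}(G)\cap\mathcal N^\perp$. Rescale $v$ so that $\|z_0\|=1$. For scalars $\zeta$ and $\eta$, set

$$z=z_0+\zeta e,\qquad y=\alpha z+\eta e,\qquad w=(1-\alpha)z-\eta e .$$

By (2.6), the equation in (2.2) reduces to

$$\tau\zeta-(1-\tau^2)\eta=\sigma. \tag{3.3}$$

We also have

$$\begin{aligned}
y^Tz&=\alpha(1+\zeta^2)+\eta\zeta,\\
w^Tz&=(1-\alpha)(1+\zeta^2)-\eta\zeta,\\
y^Tw&=\alpha(1-\alpha)(1+\zeta^2)-\rho\eta\zeta-\eta^2 .
\end{aligned}$$

Since $c\perp e$, any solution of (3.3) with $y^Tw>0$ gives a possible product with

$$\gamma'=\gamma-(c^Tz_0)^2\,\phi(\zeta,\eta),\qquad \phi(\zeta,\eta):=\frac{\alpha^2}{y^Tz}+\frac{(1-\alpha)^2}{w^Tz}.$$

Define

$$\zeta_0:=\frac{1-\tau}{\sqrt{2\tau}},\qquad\eta_0:=\frac{\tau\zeta_0}{1-\tau^2}.$$

Then $1+\zeta_0^2=(1+\tau^2)/(2\tau)$, $\eta_0\zeta_0=\rho/2$, and $\eta_0^2=\alpha^2\tau/2$. At $(\zeta_0,\eta_0)$ we therefore find

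$$y^Tz=\frac1{2\tau},\qquad w^Tz=\frac\tau2,\qquad y^Tw=\frac{\alpha^2\tau}2,\qquad\phi=4\alpha^2\tau=1-\rho^2 .$$

Now hold $\zeta=\zeta_0$ fixed and let $\eta$ range over $[0,\eta_0]$. The quantity $y^Tw$ is concave in $\eta$ and positive at both ends, so it is positive throughout. The function $\phi$ is strictly convex in $\eta$ and has zero derivative at $\eta=0$, so it is strictly increasing.

If $\sigma\le\tau\zeta_0$, we solve (3.3) by taking $\zeta=\zeta_0$ and $\eta=\eta_0-\sigma/(1-\tau^2)\in[0,\eta_0]$. If $\sigma>\tau\zeta_0$, we take $\zeta=\sigma/\tau$ and $\eta=0$, so that $y^Tw>0$ and $\phi=1/(1+\zeta^2)<\phi(\zeta_0,0)$. In both cases $\phi\le1-\rho^2$, with equality only if $\sigma=0$. Thus

$$\gamma'\ge\gamma-(1-\rho^2)(c^Tz_0)^2\ge\rho^2\gamma. \tag{3.4}$$

If $\gamma'=\rho^2\gamma$, then $z_0$ is parallel to $c$ and $\sigma=0$. By (3.1), $u$ is then a nonzero multiple of $u_\star$, which means that $v$ is equivalent to $v_\star$.

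Finally, in every case above, (2.1) and (2.6) show that the components of $v$ and $t$ in $\mathcal N$ are multiples of $e$. Hence $\mathcal N'\supseteq\mathcal N\cap e^\perp$. ∎

### 3.3. The minimax error.

*Proof of Theorem* 3.1. Since $G'\preceq G$, part (a) follows from Lemma 3.2 and (2.7). Applying (1.1) $k$ times and returning the center of the last ellipsoid gives the upper bound in (b).

For the lower bound we may assume that $\gamma>0$ and that the algorithm makes exactly $k$ products. We answer each of them according to Lemma 3.3. The final untouched subspace is nonzero, so by (2.8) the final ellipsoid has radius at least $\rho^k\operatorname{rad}(\mathcal E)$. The algorithm returns the same $x$ for every matrix consistent with the final record. One of these matrices has a solution at least that far from $x$, which proves (b).

If the first vector is not equivalent to $v_\star$, then the first application of Lemma 3.3 is strict, and so is the final bound. This proves (c). ∎

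The possible values of $b^TA^{-1}b$ form an interval of length $\gamma$. Estimating this number does not require a dimension to be left over at the end, so the two lemmas also give the following.

**Corollary 3.4.** *If $\dim\mathcal N\ge k$, then the minimax error in estimating $b^TA^{-1}b$ with $k$ further products is $\rho^{2k}\gamma/2$.*

For the empty record this covers every $k<n$, and $n$ products determine $A$.

## 4. Practical considerations.

The optimal strategy is summarized in Algorithm 4.1. It does not need to know $k$ in advance.

**Algorithm 4.1** Optimal continuation of a record

1. Set $H_-=L^{-1}I$ and $H_+=\mu^{-1}I$, and apply (2.3) to each known pair.
2. Compute $x^\pm=H_\pm b$ and $\gamma=b^T(x^+-x^-)$.
3. If the error bound $\frac12\sqrt{(\mu^{-1}-L^{-1})\gamma}$ is small enough, return $\frac12(x^-+x^+)$.
4. Set $v=(x^-+\tau x^+)/(1+\tau)$ and $t=Av$, apply (2.3), and go to step 2.

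After $j$ products, each of $H_\pm$ is a multiple of the identity plus a matrix of rank at most $j$. A step therefore costs one product and $O(nj)$ further operations.

Our notion of optimality counts products only. The denominators in (2.3) can be small, and we make no claim about the behavior of the algorithm in finite precision.

## 5. Implications for the conjugate gradient method.

Suppose that the submitted vectors span $\mathcal K_j(A,b)$. Then $\mathcal N^\perp=\mathcal K_{j+1}(A,b)$, and this space contains $x^\pm$ and $v_\star$. If $\gamma>0$, then $v_\star$ is not known, by (3.1). The next Lanczos vector is therefore equivalent to it.

**Corollary 5.1.** *Suppose that $j$ Lanczos steps have been taken and that $j+k\le n-2$. Whatever those steps revealed, taking $k$ more and returning the center of the ellipsoid minimizes the worst-case 2-norm error among all algorithms that make $k$ further products.*

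For $j=0$ the minimax error is $\frac12(\mu^{-1}-L^{-1})\rho^k\|b\|$. This agrees with the classical error of best uniform approximation to $1/\lambda$ from $\mathcal P_k$ [11].

Relative errors require a different argument, because the normalization depends on $A$.

**Theorem 5.2.** *Let $0\le k\le n-2$ and $s\in\{0,1,2\}$. Among algorithms for* (SPD) *that start from the empty record and make at most $k$ products,*

$$\min_{\text{algorithms}}\ \sup_A\frac{\|x-x_*\|_{A^s}}{\|x_*\|_{A^s}}=\epsilon_{k+1}.$$

The idea is to answer so that, apart from decoupled eigenvectors, the algorithm builds a rational Krylov subspace [16] whose poles lie beyond $L$. Moving a pole lets us match whichever direction the algorithm submits, and such poles can only increase the error.

Call a finite measure $\nu$ on $[\mu,L]$ *admissible* if, on some interval $(L-\delta,L]$, it has a density bounded above and below by positive constants. We work in $L^2(\nu)$. For

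$$\pi(\lambda)=\prod_{i=1}^j(1-\xi_i\lambda),\qquad 0\le\xi_i<1/L, \tag{5.1}$$

define $V:=\mathcal P_{j-1}/\pi$ and $W:=\mathcal P_j/\pi$. These spaces have dimensions $j$ and $j+1$, and $W$ contains $1$, $V$, and $\lambda V$. Let $V_\xi$ and $W_\xi$ be the spaces obtained by appending a factor $1-\xi\lambda$ and increasing $j$ by one. Then $V\subset V_\xi$ and $W\subset W_\xi$.

**Lemma 5.3.** *Let $\nu$ be admissible, let $\varphi$ be a unit vector in $W\ominus V$, and let $0\le\theta<90^\circ$. There exist $\xi\in[0,1/L)$ and a unit vector $\chi\in W_\xi\ominus W$ such that $\varphi\cos\theta+\chi\sin\theta\in V_\xi$.*

*Proof.* The space $V_\xi$ is spanned by $V$ and the function

$$f_\xi:=\frac{\lambda^j}{\pi(\lambda)(1-\xi\lambda)}\notin V .$$

Let $\psi_\xi$ be the normalized component of $f_\xi$ orthogonal to $V$. It depends continuously on $\xi\in[0,1/L)$, and $\psi_0=\pm\varphi$.

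As $\xi\to1/L$, admissibility implies that $\|f_\xi\|^2$ grows like $(1-\xi L)^{-1}$, while $\int|f_\xi|\,d\nu$ grows only logarithmically. The functions in $W$ are bounded, so the projection of $f_\xi/\|f_\xi\|$ onto $W$ tends to zero. Hence $\langle\psi_\xi,\varphi\rangle\to0$.

By continuity, $|\langle\psi_\xi,\varphi\rangle|=\cos\theta$ for some $\xi$. Since $\psi_\xi\in W_\xi\ominus V$, one of $\pm\psi_\xi$ has the required form. ∎

*Proof of Theorem* 5.2. Let $1-\lambda p(\lambda)$ be the polynomial that attains $\epsilon_{k+1}$. Then $x=p(A)b$ costs $k$ products, which proves the upper bound.

For the lower bound, fix $0<\epsilon<\epsilon_{k+1}$. There is an admissible measure $\nu$ of total mass $\|b\|^2$ such that

$$\int R^2\lambda^{s-2}\,d\nu\ge\epsilon^2\int\lambda^{s-2}\,d\nu\qquad\text{for all }R\in\mathcal P_{k+1}\text{ with }R(0)=1. \tag{5.2}$$

To construct it, take the discrete measure in (2.9) for an interval $[\mu,L']$ with $L'$ slightly below $L$. Add a small multiple of Lebesgue measure on $[\mu,L]$, multiply by $\lambda^{2-s}$, and normalize.

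*Answering the products.* After $i$ products we maintain

- a function $\pi$ as in (5.1), with its spaces $V$ and $W$,
- a linear isometry $\Phi:W\to\mathbb{R}^n$ with $\Phi1=b$, and
- a subspace $D\perp\Phi W$ with $j+\dim D=i$.

Every vector submitted so far has the form $\Phi f+d$ with $f\in V$ and $d\in D$, and it has been answered by

$$\Phi(\lambda f)+Ld. \tag{5.3}$$

Initially $j=0$ and $D=\{0\}$.

Modulo $\Phi V+D$, the next vector is a multiple of $\Phi\varphi\cos\theta+e\sin\theta$, where $e$ is a unit vector orthogonal to $\Phi W+D$ and $0\le\theta\le90^\circ$. If $\theta=90^\circ$, we add $e$ to $D$. Otherwise we apply Lemma 5.3, pass to $V_\xi$ and $W_\xi$, and set $\Phi\chi=e$. In either case the vector now lies in $\Phi V+D$, and we answer by (5.3).

*Constructing the matrix.* After the last product, let $U=W+\operatorname{Span}\{1/\lambda\}$ if $s\le1$, and let $U=\mathcal P_{j+1}/\pi$ if $s=2$. Then $\dim U=j+2$. Because $j+2+\dim D\le k+2\le n$, we can extend $\Phi$ isometrically to $U$ with $\Phi U\perp D$. Define

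$$A\Phi f=\Phi\,\Pi_U(\lambda f)\quad\text{for }f\in U,\qquad A=LI\quad\text{on }(\Phi U)^\perp,$$

where $\Pi_U$ is the orthogonal projection onto $U$. This matrix is symmetric, has its spectrum in $[\mu,L]$, and reproduces (5.3).

Let $S$ be the reflection that reverses the line $\Phi(U\ominus W)$. It fixes $b$ and every vector submitted or returned, so the algorithm gives the same output $x$ for $A$ and for $SAS$. Its relative error for $SAS$ equals the relative error of $Sx$ for $A$. By convexity, the larger of the two errors is at least the relative error of $\bar x:=(x+Sx)/2$ for $A$.

*Bounding the error.* The subspace $\Phi U$ is invariant under $A$ and contains $x_*$, so projecting $\bar x$ onto it does not increase the error. The projection has the form $\Phi(p/\pi)$ with $p\in\mathcal P_j$. Put $R:=\pi-\lambda p$, so that $R\in\mathcal P_{k+1}$ and $R(0)=1$.

If $s\le1$, then $x_*=\Phi(1/\lambda)$, and $\|\Phi f\|_{A^s}^2=\int\lambda^sf^2\,d\nu$ for all $f\in U$. If $s=2$, then $b-A\Phi(p/\pi)=\Phi(R/\pi)$. In all three cases,

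$$\frac{\|\Phi(p/\pi)-x_*\|_{A^s}^2}{\|x_*\|_{A^s}^2}=\frac{\int(R/\pi)^2\lambda^{s-2}\,d\nu}{\int\lambda^{s-2}\,d\nu}.$$

Since $0<\pi\le1$ on $[\mu,L]$, this ratio is at least $\epsilon^2$ by (5.2). Letting $\epsilon\to\epsilon_{k+1}$ completes the proof. ∎

For a tolerance $\epsilon>0$, let $k_\epsilon$ be the least $k\geq0$ with $\epsilon_{k+1}\le\epsilon$. By Theorem 5.2, a deterministic algorithm needs exactly $k_\epsilon$ products in the worst case whenever $k_\epsilon<n$. Otherwise it needs either $n-1$ or $n$.

## 6. Least-squares problems.

We now consider

$$\min_x\|Ax-b\|,\qquad A\in\mathbb{R}^{m\times n},\qquad \mu I\preceq A^TA\preceq LI, \tag{LS}$$

where $m\ge n$, $b\neq0$, and $x_*=A^\dagger b$. An algorithm may multiply by $A$ and by $A^T$ in any order, and each product counts once.

The Golub–Kahan process [7], on which LSQR is based, can need about $2n$ products to terminate. On the other hand, $n$ products reveal all the columns of $A$. The process must therefore stop being optimal at some point. When $m>n$, this does not happen until the $n$th product.

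**Theorem 6.1.** *Let $m\ge n$ and $0\le N\le\min\{n-1,m-2\}$. Among algorithms for* (LS) *that make at most $N$ products,*

$$\min_{\text{algorithms}}\ \sup_{A:\ x_*\ne0}\frac{\|x-x_*\|}{\|x_*\|}=\epsilon_{\lceil N/2\rceil}.$$

*The minimum is attained using the products of the Golub–Kahan process. The lower bound holds even if $b$ is known to lie in the range of $A$.*

*Proof.* Put $h:=\lceil N/2\rceil$, and let $1-\lambda p(\lambda)$ attain $\epsilon_h$. The vector $x=p(A^TA)A^Tb$ is determined by the first $N$ products of the Golub–Kahan process, and its relative error is at most $\epsilon_h$.

For the lower bound, take $\lambda_i$ and $\omega_i$ from (2.9) with $j=h$, and set

$$\Sigma:=\operatorname{diag}(\sqrt{\lambda_i}),\qquad\hat x:=(\sqrt{\omega_i})_i,\qquad\hat b:=\Sigma\hat x .$$

Rescale $\hat x$ and $\hat b$ so that $\|\hat b\|=\|b\|$. Our model matrix is $M:=\Sigma\oplus\sqrt L\,I_N$, and we pad $\hat x$ and $\hat b$ with zeros where needed. For $\ell\le h$ and $d\le N$, define

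$$\mathcal R_{\ell,d}:=\mathcal K_\ell(\Sigma^2,\Sigma\hat b)\oplus\mathbb{R}^d,\qquad\mathcal L_{\ell,d}:=\mathcal K_{\ell+1}(\Sigma^2,\hat b)\oplus\mathbb{R}^d,$$

where $\mathbb{R}^d$ is spanned by the first $d$ coordinates of the second block. These spaces have dimensions $\ell+d$ and $\ell+d+1$. They satisfy $M\mathcal R_{\ell,d}\subseteq\mathcal L_{\ell,d}$ and $M^T\mathcal L_{\ell-1,d}=\mathcal R_{\ell,d}$. By (2.9),

$$\operatorname{dist}(\hat x,\mathcal R_{\ell,d})\ge\epsilon_h\|\hat x\|. \tag{6.1}$$

*Answering the products.* After $i$ products we maintain subspaces $X\subseteq\mathcal R_{\ell,d}$ and $Y\ni\hat b$, with $\dim X\le i$ and $\dim Y\le i+1$. We also maintain isometries $\Phi:X\to\mathbb{R}^n$ and $\Psi:Y\to\mathbb{R}^m$ with $\Psi\hat b=b$. One of two conditions holds:

(i) $i=0$ or the last product was with $A$; moreover $Y\subseteq\mathcal L_{\ell,d}$ and $\ell+d=i$.

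(ii) The last product was with $A^T$; moreover $Y\subseteq\mathcal L_{\ell-1,d}$ and $\ell+d=i+1$.

Initially $\ell=d=0$, $X=\{0\}$, and $Y=\operatorname{Span}\{\hat b\}$.

Suppose that the algorithm asks for $A^Tu$. Choose a unit vector $e\perp\Psi Y$ with $u\in\Psi Y+\operatorname{Span}\{e\}$. Increase $d$ by one, add the new coordinate vector to $Y$, and let $\Psi$ map it to $e$. If (i) held, also increase $\ell$ by one. Now $M^T\Psi^{-1}u\in\mathcal R_{\ell,d}$. We add this vector to $X$, extend $\Phi$ isometrically, and return its image. Condition (ii) then holds.

Suppose instead that the algorithm asks for $Av$. Choose a unit vector $e\perp\Phi X$ with $v\in\Phi X+\operatorname{Span}\{e\}$. If (i) held, increase $d$ by one and let $f$ be the new coordinate vector. If (ii) held, then $\dim X\le i<\dim\mathcal R_{\ell,d}$, so we can choose a unit vector $f\in\mathcal R_{\ell,d}\ominus X$ without increasing $d$. In either case add $f$ to $X$ and set $\Phi f=e$. Now $M\Phi^{-1}v\in\mathcal L_{\ell,d}$. We add this vector to $Y$, extend $\Psi$ isometrically, and return its image. Condition (i) then holds.

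The bounds on $\dim X$ and $\dim Y$ leave room for all these extensions. The index $\ell$ counts the runs of consecutive products with $A^T$, so it never exceeds $h$.

*Constructing the matrix.* At the end, $\dim X+1\le N+1\le n$. We can therefore choose a subspace $X'$ of dimension $\min\{n,\ell+d+1\}$ with

$$X+\operatorname{Span}\{\hat x\}\subseteq X'\subseteq\mathcal R_{\ell,d}+\operatorname{Span}\{\hat x\}.$$

Let $Y':=\mathcal L_{\ell,d}$. Then $MX'\subseteq Y'$ and $\dim Y'\le N+2\le m$. Extend $\Phi$ and $\Psi$ to $X'$ and $Y'$, and define $A\Phi f=\Psi Mf$ for $f\in X'$. If $\dim X'<n$, then $\dim X'=\dim Y'$, and we let $A/\sqrt L$ map $(\Phi X')^\perp$ isometrically into $(\Psi Y')^\perp$.

The matrix $A$ satisfies the hypotheses of (LS) and reproduces the products with $A$. It also reproduces those with $A^T$, because $A^T\Psi y=\Phi\,\Pi_{X'}M^Ty$ and every vector $M^T\Psi^{-1}u$ that we used lies in $X$. Furthermore $A\Phi\hat x=b$, so $x_*=\Phi\hat x$.

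Let $S$ equal $I$ on $\Phi X$ and $-I$ on its orthogonal complement. Then $AS$ gives the same answers as $A$, and its solution is $Sx_*$. By (6.1),

$$\|x_*-Sx_*\|=2\operatorname{dist}(\hat x,X)\ge2\epsilon_h\|x_*\| .$$

The output therefore has relative error at least $\epsilon_h$ for one of the two matrices. ∎

## 7. An example.

A standard way to reuse earlier products, as in deflated CG [17], is to form the Galerkin approximation from the submitted vectors and then multiply by its residual. We compare this choice with $v_\star$ when a single earlier product is known.

Let $n\ge5$, $\mu=1$, and $L=\kappa>2$. With $e_i$ denoting the coordinate vectors, suppose that

$$Ae_1=2e_1+\beta e_2,\qquad\beta^2=\frac\kappa2-1,\qquad b=\kappa^{1/4}e_2+e_3 .$$

The Galerkin approximation is zero, so its residual is $b$. Put $p=e_2-\frac\beta2e_1$, and let $P$ be the projection onto the last $n-2$ coordinates. Then (2.3) gives

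$$H_+=\tfrac12e_1e_1^T+\frac4{\kappa+2}\,pp^T+P,\qquad H_-=\tfrac12e_1e_1^T+\frac4{3\kappa}\,pp^T+\frac1\kappa P .$$

As $\kappa\to\infty$,

$$H_\star:=H_+-\alpha G=\tfrac12e_1e_1^T+\frac{4+o(1)}{3\kappa}\,pp^T+\tau P .$$

Up to scaling and a multiple of $e_1$, the vector $v_\star=H_\star b$ is $(\frac43+o(1))\kappa^{-1/4}e_2+e_3$. It is nearly parallel to $e_3$, while the residual is nearly parallel to $e_2$.

Now submit $v=b$ instead. Since $(I-\alpha T)G^{1/2}=G^{1/2}H_+^{-1}H_\star$, the vector $z_0$ in Lemma 3.3 is parallel to $G^{1/2}t_0$, where $t_0=H_\star^{-1}b$. We have $p^Tt_0\sim\frac34\kappa^{5/4}$ and $Pt_0=\kappa^{1/2}e_3$. Therefore

$$\gamma\to1,\qquad b^TGt_0\sim3\kappa^{1/2},\qquad t_0^TGt_0\sim\tfrac32\kappa^{3/2},$$

and $(c^Tz_0)^2/\gamma\sim6\kappa^{-1/2}$. Since $1-\rho^2\sim4\kappa^{-1/2}$, (3.4) and (2.8) show that some consistent matrix gives

$$\frac{\operatorname{rad}(\mathcal E')}{\operatorname{rad}(\mathcal E)}\ge1-\frac{12+o(1)}\kappa .$$

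With $v_\star$, the same ratio is at most $\rho=1-(2+o(1))/\sqrt\kappa$ for every consistent matrix. This comparison concerns one step only, and it says nothing about the long-run rate of deflated CG.

## 8. Conclusions.

Given two-sided bounds on the spectrum, the error ellipsoid tells us which product to compute next. The point (1.1) reduces the radius by the factor $\rho$ or better from any record. As long as two dimensions remain untouched and the radius is positive, only vectors equivalent to it can guarantee as much. The Lanczos process is what this rule produces when it starts from nothing.

Our lower bounds also show that Krylov information remains exactly optimal for deterministic algorithms almost until the matrix could be read in full. For (LS) with $m>n$, every number of products is covered. For the solution error in (SPD), and in (LS) with $m=n$, we have not determined the minimax value at exactly $n-1$ products. We have also not treated randomized algorithms, rounding errors, or the best continuation of an arbitrary least-squares record.
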